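# The best rate of goal-oriented mesh refinement for a convection dominated Dirichlet boundary control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the local discontinuous Galerkin method of degree $k\ge1$ for an explicit control constrained Dirichlet boundary control problem with interior layers. Let $\rho=2k/(2k+1)$, and let the diffusion and penalty coefficients sum to at most $c_0N^{-1-\rho}$. On every shape-regular mesh with at most $N$ triangles whose edges are uniformly transversal to the flow, the computed objective exceeds the optimal value by at least $cN^{-\rho}$. This covers all longest edge bisection refinements of the standard mesh of the square, whatever the estimator and the marking, and suitable bisection meshes attain the bound. In the same regime, the best exponent for bisection meshes whose size grows with the distance from the layers is only $(2k+1)/(2k+3)$. For linear elements the two exponents are $2/3$ and $3/5$.

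*Keywords:* Dirichlet boundary optimal control; local discontinuous Galerkin; goal-oriented adaptivity; interior layers; lower bounds

## 1. Introduction

When a transport process is optimized, the quantity of interest is often the optimal cost. Goal-oriented methods, such as the dual-weighted residual method [1], adapt the mesh to this number. For a fixed elliptic operator their convergence rates are well understood. The primal and dual rates add, so that $N$ triangles of degree $k$ typically give a goal error of order $N^{-k}$ [2,3]. The constants in this theory depend on the operator, and it does not say what adaptivity can achieve when convection dominates.

We study this question for the problem

$$\min_{u\in U^{ad}}\ J(y,u)=\frac12\|y-y^d\|_{0,\Omega}^2+\frac\omega2\|u\|_{0,\Gamma}^2 \tag{1}$$

subject to

$$-\epsilon\Delta y+\beta\cdot\nabla y+\alpha y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma, \tag{2}$$

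where $U^{ad}=\{u\in L^2(\Gamma):u^a\le u\le u^b\}$.

Yücel [4] derived a goal-oriented estimator for the local discontinuous Galerkin (LDG) discretization of (1)–(2) and combined it with longest edge bisection. In his experiments the estimator decays roughly like $N^{-1/2}$, which is regarded there as optimal for linear elements. In his second example the desired state jumps across a streamline, and our example is modelled on it. Benner, Hinze and Yücel [5] have since proved a priori estimates of order $h^{1/2}$ for the control and the state. For convection dominated distributed control, error estimates away from layers are given in [6].

For pure transport, the upwind method has order $h^{k+1/2}$ for smooth solutions [7], and specially designed meshes show that this order cannot be improved in general [8]. The numerical smearing of layers on uniform and quasi-uniform meshes is also classical [9–11]. Adaptive Petrov–Galerkin methods for transport are analysed in [12]. We are not aware of a sharp lower bound for the objective error that holds on all adaptive meshes. One obstacle is that this error has a sign, so that on a particular mesh it might be small by cancellation.

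We construct fixed data for which cancellation is excluded. Let $J^*_\epsilon$ be the optimal value and $J^*_{\mathcal T}$ the discrete optimal value on a mesh $\mathcal T$. If $N$ is large and the diffusion and penalty coefficients sum to at most $c_0N^{-1-\rho}$, we prove that

$$\min_{\#\mathcal T\le N}|J^*_{\mathcal T}-J^*_\epsilon|\asymp N^{-\rho},\qquad \rho=\frac{2k}{2k+1}, \tag{3}$$

where the minimum runs over all bisection meshes. For linear elements, the objective error can therefore decay like $N^{-2/3}$ in this regime. No refinement strategy gives a better rate uniformly in $\epsilon$, and no fixed polynomial degree gives $N^{-1}$.

The optimal meshes have an unexpected shape. Refining towards the layers gives only the exponent

$$\sigma=\frac{2k+1}{2k+3}<\rho .$$

For $k=1$, our optimal meshes have size $N^{-2/3}$ on each layer and size $N^{-1}$ on two lines beside it, at distance of order $N^{-2/3}$. As a by-product, the upwind method for the limiting transport problem misses the best adaptive approximation rate on bisection meshes in every $L^q$, $1\le q<\infty$.

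Section 2 presents the example and its discretization. Section 3 represents the objective error as a sum of squares, up to small terms. The lower bounds are proved in Section 4, and meshes attaining them are constructed in Section 5. Section 6 contains the conclusions.

## 2. Model problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for inner products on edges. Subscripts indicate other sets. Let

$$\Omega=(0,1)^2,\qquad \beta=(1,\tfrac12)^T,\qquad \alpha=\omega=1,$$

and fix real bounds $u^a\le0$ and $u^b\ge1$. In the coordinates

$$t=x_1,\qquad s=x_2-\tfrac12x_1-\tfrac18,$$

which have Jacobian one, we have $\beta\cdot\nabla=\partial_t$. The band $0<t<1$, $-\frac18<s<\frac38$ lies in $\Omega$. Let $\chi(s)$ be the characteristic function of $(0,\frac14)$, and set

$$f=-t\chi,\qquad y^d=(3-2t)\chi,\qquad Y=(1-t)\chi. \tag{4}$$

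With $L=\partial_t+1$ and $L^*=-\partial_t+1$, we have

$$LY=f,\qquad y^d=Y+L^*Y=3Y-f. \tag{5}$$

The inflow boundary $\Gamma^-$ consists of the left and bottom sides, and $\Gamma^+=\Gamma\setminus\Gamma^-$. The trace of $Y$ vanishes off the left side. Direct integration gives

$$\|Y\|^2=\tfrac1{12},\quad \|Y\|_\Gamma^2=\tfrac14,\quad (f,Y)=-\tfrac1{24},\quad \|L^*Y\|^2=\tfrac7{12},\quad \|y^d\|^2=\tfrac{13}{12}. \tag{6}$$

The state equation is understood in the very weak sense:

$$(y,-\epsilon\Delta z+L^*z)=(f,z)-\epsilon\langle u,\partial_{\mathbf n}z\rangle_\Gamma\qquad\forall z\in H^2(\Omega)\cap H_0^1(\Omega). \tag{7}$$

### 2.1. Meshes

Fix $0<\theta\le\pi/10$. Let $\mathbb T$ be the class of conforming triangulations of $\Omega$ in which all angles are at least $\theta$ and every edge makes an angle of at least $\theta$ with the streamlines. Thus $b:=|\beta\cdot\mathbf n|\ge\sin\theta$ on every edge.

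Let $\mathbb B$ be the class of conforming meshes obtained by longest edge bisection from the square cut along a diagonal. Their elements are right isosceles triangles with edges parallel to the axes or the diagonals. Hence $\mathbb B\subset\mathbb T$.

Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $k,\theta,u^a,u^b$, and on the parameters $\Lambda$ and $q$ where these occur. Let $h_K$ be the diameter of a closed element $K$. By shape regularity, the patch of elements touching $K$ has boundedly many members, all of diameter $\asymp h_K$. It contains all points of $\Omega$ within distance $ch_K$ of $K$.

We measure the distance from the layers by

$$d(x)=\min\{|s|,|s-\tfrac14|\},\qquad d_K=\min_Kd .$$

A mesh is called *$\Lambda$-centred* if $h_{K'}\le\Lambda h_K$ whenever $d_{K'}\le d_K$. This describes meshes refined towards the layers.

### 2.2. The LDG scheme

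Let $V_h$ and $U_h$ be the spaces of discontinuous piecewise polynomials of degree at most $k$ on $\mathcal T$ and on its boundary edges $\mathcal E_h^\partial$. Set $U_h^{ad}=U_h\cap U^{ad}$. On the interior edges $\mathcal E_h^0$ we use the usual jumps $[\![\cdot]\!]$ and averages $\{\cdot\}$. The upwind and downwind traces are $y^-$ and $y^+$.

For edgewise constant vectors with $|\mathbf C_{12}|\le1$, define the discrete gradient $G(y,u)\in V_h^2$ by

$$(G(y,u),\mathbf r)=\sum_K(\nabla y,\mathbf r)_K-\sum_{E\in\mathcal E_h^0}\langle[\![y]\!],\{\mathbf r\}-\mathbf C_{12}[\![\mathbf r]\!]\rangle_E-\langle y-u,\mathbf r\cdot\mathbf n\rangle_\Gamma\qquad\forall\mathbf r\in V_h^2 .$$

For a penalty coefficient $\gamma\ge0$, the diffusion form is

$$a(y,u;y',u')=\epsilon\,(G(y,u),G(y',u'))+\sum_{E\in\mathcal E_h^0}\frac{\gamma}{h_E}\langle[\![y]\!],[\![y']\!]\rangle_E+\sum_{E\in\mathcal E_h^\partial}\frac\gamma{h_E}\langle y-u,y'-u'\rangle_E .$$

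It is symmetric and positive semidefinite, with seminorm $|(y,u)|_a$. The upwind form has the two equivalent expressions

$$\begin{aligned}
B(y,u;v)&=\sum_K(Ly,v)_K+\sum_{E\in\mathcal E_h^0}\langle b(y^+-y^-),v^+\rangle_E+\langle b(y-u),v\rangle_{\Gamma^-}\\
&=\sum_K(y,L^*v)_K+\sum_{E\in\mathcal E_h^0}\langle by^-,v^--v^+\rangle_E+\langle by,v\rangle_{\Gamma^+}-\langle bu,v\rangle_{\Gamma^-}.
\end{aligned} \tag{8}$$

After elimination of the flux $\mathbf q_h=\epsilon^{1/2}G(y_h,u_h)$, the discrete state $y_h\in V_h$ of a control $u_h\in U_h$ solves

$$a(y_h,u_h;v,0)+B(y_h,u_h;v)=(f,v)\qquad\forall v\in V_h. \tag{9}$$

The penalty sizes in [4] and [5] correspond to $\gamma=\epsilon^{1/2}$ and $\gamma=\epsilon^{3/2}$. The penalty terms and the inflow datum are printed in [4] with the opposite signs. We use the signs that make the scheme coercive and consistent; see [7,13].

As in [5], the discrete problem uses the exact desired state:

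$$J^*_{\mathcal T}=\min\{J(y_h,u_h):u_h\in U_h^{ad}\}.$$

Averaging the two expressions in (8) gives

$$B(y,u;y)=\|y\|^2+\tfrac12D(y,u)-\tfrac12\langle bu,u\rangle_{\Gamma^-}, \tag{10}$$

where the numerical dissipation is

$$D(y,u)=\sum_{E\in\mathcal E_h^0}\|b^{1/2}[\![y]\!]\|_E^2+\|b^{1/2}(y-u)\|_{\Gamma^-}^2+\|b^{1/2}y\|_{\Gamma^+}^2 .$$

In particular, (9) is uniquely solvable. Put $\nu=\epsilon+\gamma$. Inverse and trace inequalities yield

$$|(y,u)|_a^2\lesssim\nu\Big(\sum_Kh_K^{-2}\|y\|_K^2+\sum_{E\in\mathcal E_h^\partial}h_E^{-1}\|u\|_E^2\Big) \tag{11}$$

on $V_h\times U_h$. The right-hand side is $O(\nu N)$ if $|y|,|u|\lesssim1$ and $\#\mathcal T\le N$.

## 3. Goal-oriented error representation

We first determine the continuous optimal value up to a small error.

**Lemma 3.1.** *For $0<\epsilon\le1/256$ we have $|J_\epsilon^*-\frac5{12}|\lesssim\epsilon^{1/2}$.*

**Proof.** Let $\delta=\epsilon^{1/2}$. Let $\chi_\delta$ be a standard mollification of $\chi$ with radius $\delta$, and put $Y_\delta=(1-t)\chi_\delta$.

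The state $y$ of any $u\in U^{ad}$ satisfies $|y|\lesssim1$ by the maximum principle, which extends to (7) by approximation of $u$. Test (7) with $z=\zeta Y_\delta$, where $\zeta=1-e^{-x_1/\epsilon}$. Since $\epsilon\zeta''+\zeta'=0$,

$$-\epsilon\Delta z+L^*z=\zeta L^*Y_\delta-2e^{-x_1/\epsilon}\partial_{x_1}Y_\delta-\epsilon\zeta\Delta Y_\delta .$$

In $L^1(\Omega)$, the first term is $L^*Y+O(\delta)$, the second is $O(\epsilon)$, and the third is $O(\epsilon/\delta)$. The function $-\epsilon\partial_{\mathbf n}z$ equals $Y_\delta$ on the left side, is $O(\epsilon)$ on the right side, and vanishes elsewhere. Therefore

$$(y,L^*Y)=(f,Y)+\langle u,Y\rangle_\Gamma+O(\delta).$$

We also have $(Y,L^*Y)=(f,Y)+\|Y\|_\Gamma^2$. Expanding $J$ with $y^d=Y+L^*Y$ and using (6), we obtain, uniformly in $u\in U^{ad}$,

$$J(y,u)=\tfrac5{12}+\tfrac12\|y-Y\|^2+\tfrac12\|u-Y\|_\Gamma^2+O(\delta). \tag{12}$$

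This proves the lower estimate for $J^*_\epsilon$.

For the upper estimate take $u=Y_\delta|_\Gamma$. Then $v=y-Y_\delta\in H_0^1(\Omega)$ satisfies

$$\epsilon\|\nabla v\|^2+\|v\|^2=(f-LY_\delta,v)-\epsilon(\nabla Y_\delta,\nabla v).$$

Hence $\|v\|^2\lesssim\delta+\epsilon/\delta$, and both squares in (12) are $O(\delta)$. □

For a control $u_h\in U_h$ with discrete state $y_h$, set

$$e=y_h-Y,\qquad \mathcal H=\|e\|^2+D(y_h,u_h)+|(y_h,u_h)|_a^2 .$$

The data are chosen so that the limiting adjoint state is $-Y$. As in compliance problems, this turns the goal error into an energy.

**Theorem 3.2.** *Let $0<\epsilon\le1/256$, let $\mathcal T\in\mathbb T$ have at most $N$ elements, and let $u_h\in U_h^{ad}$. Then*

$$J(y_h,u_h)-J_\epsilon^*\ge\tfrac12\mathcal H-C(\nu N+\epsilon^{1/2}). \tag{13}$$

*If $u_h$ vanishes off the left side, then also*

$$J(y_h,u_h)-J_\epsilon^*\le\tfrac32\mathcal H+C(\nu N+\epsilon^{1/2}). \tag{14}$$

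**Proof.** By (5),

$$J(y_h,u_h)=\tfrac12\|y_h\|^2-3(Y,y_h)+(f,y_h)+\tfrac12\|y^d\|^2+\tfrac12\|u_h\|_\Gamma^2 .$$

We evaluate $(f,y_h)$ by (9) and (10). Since $\frac12\|y^d\|^2-\frac32\|Y\|^2=\frac5{12}$, this gives

$$J(y_h,u_h)-\tfrac5{12}=\tfrac32\|e\|^2+\tfrac12D(y_h,u_h)+\tfrac12\big(\|u_h\|_\Gamma^2-\langle bu_h,u_h\rangle_{\Gamma^-}\big)+a(y_h,u_h;y_h,0).$$

We have $b=1$ on the left side and $b=\frac12$ on the bottom. The bracket is therefore nonnegative, and it is zero if $u_h$ vanishes off the left side.

The last term equals $|(y_h,u_h)|_a^2-a(y_h,u_h;0,u_h)$. By Young's inequality and (11),

$$|a(y_h,u_h;0,u_h)|\le\tfrac12|(y_h,u_h)|_a^2+C\nu N .$$

Lemma 3.1 completes the proof. □

## 4. Lower bounds on all meshes

The next theorem holds for every admissible discrete control. It therefore does not depend on which discrete optimality system is solved, or how accurately.

**Theorem 4.1.** *There are $c,c_0>0$ with the following property. Let $\epsilon>0$, let $\mathcal T\in\mathbb T$ have at most $N$ elements, and let $u_h\in U_h^{ad}$.*

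*(a) If $\nu\le c_0N^{-1-\rho}$, then $J(y_h,u_h)-J_\epsilon^*\ge cN^{-\rho}$.*

*(b) If $\mathcal T$ is $\Lambda$-centred and $\nu\le c_0N^{-1-\sigma}$, then $J(y_h,u_h)-J_\epsilon^*\ge cN^{-\sigma}$. Here $c$ and $c_0$ also depend on $\Lambda$.*

The idea is that $y_h$ must change by an amount of order one across the line $s=0$. A wide transition makes $\|e\|$ large, and we show that a narrow one forces dissipation.

In the following two lemmas, $\epsilon,\gamma\ge0$ and $u_h\in U_h$ are arbitrary, and $\mathcal T\in\mathbb T$ has at most $N$ elements. For $0<w\le1/16$, let $\mathcal S$ be the set of elements that meet

$$Q=\{\tfrac14\le t\le\tfrac34,\ |s|\le w\}.$$

### 4.1. Control of the streamline derivative

Define

$$\lambda_K^2=h_K\|\partial_ty_h\|_K^2+\sum_{E\in\mathcal E_h^0,\,E\subset\partial K}\|[\![y_h]\!]\|_E^2 .$$

**Lemma 4.2.** *We have*

$$\sum_{K\in\mathcal S,\ h_K\ge\nu}\lambda_K^2\lesssim\mathcal H+w^2 .$$

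**Proof.** We first show that

$$\sum_{K\in\mathcal S}h_K^3\lesssim w^2+\|e\|^2. \tag{15}$$

Fix a large constant $M$. The elements of $\mathcal S$ with $h_K\le Mw$ have total area $O(w)$, so they contribute $O(w^2)$.

If $h_K>Mw$, the patch of $K$ contains a disc of radius $\asymp h_K$ that is centred on $s=0$ and lies in $\{\frac18<t<\frac78,\ |s|<\frac18\}$. Boundedly many edges meet this disc. Each of them comes within distance $r$ of a portion of the line $s=0$ of length at most $2r/\sin\theta$. Hence the disc contains a smaller disc $O_K$, of radius $\asymp h_K$ and centred on $s=0$, that meets no edge.

On $O_K$ the function $y_h$ is a single polynomial. On one half of $O_K$ we have $Y=0$, and on the other half $Y\ge\frac18$. Equivalence of polynomial norms on a disc and a half disc gives $\|y_h\|_{O_K}\lesssim\|e\|_{O_K}$. Thus

$$h_K\lesssim\|Y\|_{O_K}\lesssim\|e\|_{O_K}.$$

The patches have bounded overlap and $h_K\le\sqrt2$, so (15) follows.

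We now use the test function of Johnson and Pitkäranta [7]. Let $v=h_K\partial_ty_h$ on the elements $K\in\mathcal S$ with $h_K\ge\nu$, and $v=0$ elsewhere. Put $X^2=\sum_Kh_K^{-1}\|v\|_K^2$. By (9),

$$X^2=(f-y_h,v)-\sum_{E\in\mathcal E_h^0}\langle b(y_h^+-y_h^-),v^+\rangle_E-\langle b(y_h-u_h),v\rangle_{\Gamma^-}-a(y_h,u_h;v,0).$$

Since $|f-y_h|\le1+|e|$, estimate (15) bounds the first term by $C(w+\|e\|)X$. The trace inequality bounds the edge terms by $CD(y_h,u_h)^{1/2}X$. Finally, (11) and $h_K\ge\nu$ give $|(v,0)|_a\lesssim X$.

Hence $X^2\lesssim\mathcal H+w^2$. The jumps in $\lambda_K$ are controlled by $D(y_h,u_h)$ because $b\ge\sin\theta$. □

### 4.2. An inequality on cross sections

Put

$$r_K=1+\frac{d_K}{h_K},\qquad R=\min\Big\{1+wN,\ \max_{K\in\mathcal S}r_K\Big\}.$$

For $K\in\mathcal S$ we have $d_K\le w$, and $|s|\lesssim r_Kh_K$ on $K$. Indeed, either $d_K=\min_K|s|$, or $K$ comes within $w$ of both layers, in which case $h_K\gtrsim1$.

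**Lemma 4.3.** *If $\nu N\le1/8$ and $1\le q<\infty$, then*

$$1\lesssim w^{-1/q}\|e\|_{L^q(\Omega)}+\Big(R^{2k-1}(1+wN)(\mathcal H+w^2)\Big)^{1/2}. \tag{16}$$

**Proof.** *Choice of a section.* For $t\in(\frac14,\frac34)$, let $I_t=\{(t,s):|s|\le w\}$, and let $\mathcal S_t$ be the set of elements meeting $I_t$. An element $K$ belongs to $\mathcal S_t$ only for $t$ in a set of measure at most $h_K$. Hence

$$\int_{1/4}^{3/4}\sum_{K\in\mathcal S_t}\frac1{h_K}\,dt\le N,\qquad \int_{1/4}^{3/4}\sum_{K\in\mathcal S_t,\ h_K\ge\nu}\frac{\lambda_K^2}{h_K}\,dt\lesssim\mathcal H+w^2 .$$

The values of $t$ for which $\mathcal S_t$ contains an element with $h_K<\nu$ have measure at most $\nu N\le\frac18$. By Chebyshev's inequality we can therefore fix $t$, different from the first coordinate of every vertex, such that

$$\sum_{K\in\mathcal S_t}\frac1{h_K}\lesssim N,\qquad\sum_{K\in\mathcal S_t}\frac{\lambda_K^2}{h_K}\lesssim\mathcal H+w^2,\qquad\|e\|_{L^q(I_t)}\lesssim\|e\|_{L^q(\Omega)}. \tag{17}$$

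Only boundedly many $K\in\mathcal S_t$ have $h_K>w$, since each of them covers an area $\gtrsim w^2$ within distance $w$ of $I_t$. The others satisfy $r_K\le2w/h_K$. Thus $\sum_{K\in\mathcal S_t}r_K\lesssim1+wN$. In particular $r_K\lesssim R$ on $\mathcal S_t$, and

$$\sum_{K\in\mathcal S_t}r_K^{2k}\lesssim R^{2k-1}(1+wN). \tag{18}$$

*Differences of neighbouring polynomials.* The segment $I_t$ passes through elements $K_0,\dots,K_n$. It crosses the edges $E_i=K_{i-1}\cap K_i$ at points $s_1<\dots<s_n$. Let $P_i(s)$ be the polynomial $y_h|_{K_i}$, extended to the plane and evaluated at $(t,s)$. With $\pi_i=P_i-P_{i-1}$,

$$y_h(t,s)=P_0(s)+\sum_{i=1}^n\pi_i(s)\mathbf 1_{\{s>s_i\}}\qquad\text{for a.e. }|s|\le w. \tag{19}$$

If $(t',s)\in E_i$, then $|t-t'|\le h_{E_i}$. An inverse inequality on a disc of radius $Ch_{K_i}$ gives

$$\big|P_i(s)-y_h|_{K_i}(t',s)\big|\lesssim\|\partial_ty_h\|_{K_i},$$

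and the same holds for $K_{i-1}$. Adding the jump across $E_i$, we find that

$$|\pi_i|\lesssim m_i:=h_{K_{i-1}}^{-1/2}\lambda_{K_{i-1}}+h_{K_i}^{-1/2}\lambda_{K_i}$$

on the range of $s$ over $E_i$. This range is an interval containing $s_i$, of length $bh_{E_i}\gtrsim h_{K_i}$. Since $\pi_i$ has degree at most $k$, extrapolation yields

$$|\pi_i(s)|\lesssim r_{K_i}^k\,m_i\qquad\text{for all }s\text{ between }0\text{ and }s_i. \tag{20}$$

*A functional that detects the jump.* Choose a polynomial $\psi_0$ with $\int_0^1\psi_0P=P(0)$ for all polynomials $P$ of degree at most $k$. Set

$$\psi(s)=\operatorname{sign}(s)\,w^{-1}\psi_0(|s|/w),\qquad F(g)=\int_{-w}^w\psi g\,ds .$$

Then $F(P_0)=0$ and $F(Y(t,\cdot))=1-t\ge\frac14$. For either sign of $s_i$,

$$F(\pi_i\mathbf 1_{\{s>s_i\}})=\pi_i(0)-\int_0^{s_i}\psi\pi_i\,ds .$$

By (19), (20) and Hölder's inequality,

$$\tfrac14\le|F(e(t,\cdot))|+|F(y_h(t,\cdot))|\lesssim w^{-1/q}\|e\|_{L^q(I_t)}+\sum_{i=1}^nr_{K_i}^km_i .$$

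The Cauchy–Schwarz inequality, (17) and (18) now give (16). □

### 4.3. Proof of Theorem 4.1

We take $c_0\le1/256$, so that Theorem 3.2 and Lemma 4.3 apply.

(a) Let $q=2$ and $w=\kappa N^{-\rho}$, with $0<\kappa\le1/16$. Then

$$R^{2k-1}(1+wN)\le(1+wN)^{2k}\lesssim N^{2k(1-\rho)}=N^\rho .$$

Squaring (16) gives $1\lesssim\kappa^{-1}N^\rho\mathcal H+\kappa^2$, with a constant independent of $\kappa$. Fixing $\kappa$ small, we obtain $\mathcal H\gtrsim N^{-\rho}$. Since $\rho<1$,

$$\nu N+\epsilon^{1/2}\le(c_0+c_0^{1/2})N^{-\rho}.$$

The claim follows from (13) when $c_0$ is small enough.

(b) Let $K\in\mathcal S$. The strip $|s|\le d_K$ has area $2d_K$ and is covered by at most $N$ elements of diameter at most $\Lambda h_K$. Hence $d_K\le\Lambda^2Nh_K^2$, and so

$$r_K\le1+\Lambda(wN)^{1/2}.$$

With $w=\kappa N^{-\sigma}$ we get

$$R^{2k-1}(1+wN)\lesssim N^{(1-\sigma)(2k+1)/2}=N^\sigma .$$

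The argument of (a) now applies with $\sigma$ in place of $\rho$. □

### 4.4. Consequences

Suppose that some refinement strategy, which may depend on $\epsilon$, produces for every $N\ge2$ a mesh in $\mathbb T$ with at most $N$ elements and objective error at most $C_\epsilon N^{-r}$, where $r>\rho$. Taking $N=\lfloor(c_0/\nu)^{1/(1+\rho)}\rfloor$ in Theorem 4.1 shows that, for small $\nu$,

$$C_\epsilon\gtrsim\nu^{-(r-\rho)/(1+\rho)}.$$

For the penalty sizes of [4,5], this tends to infinity as $\epsilon\to0$. The same restriction holds for any estimator that bounds the objective error with a constant independent of $\epsilon$.

In [4], the discrete objective $J_h$ uses an approximation $y_h^d$ of $y^d$. If $y_h^d$ is the $L^2$-projection, then

$$J(y_h,u_h)=J_h(y_h,u_h)+\tfrac12\|y^d\|^2-\tfrac12\|y_h^d\|^2 .$$

The minimizers are then the same. Our bounds apply to $J_h$ together with this computable correction, which is part of the oscillation term in [4, Eq. (36)].

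Lemma 4.3 also limits the accuracy of the upwind method without any optimization.

**Corollary 4.4.** *Let $\epsilon=\gamma=0$, and let $u_h$ be the $L^2$-projection of $Y|_\Gamma$ onto $U_h$. For $1\le q<\infty$ and every $\mathcal T\in\mathbb T$ with at most $N$ elements,*

$$\|Y-y_h\|_{L^q(\Omega)}\gtrsim N^{-2k/(2kq+1)} .$$

**Proof.** By (9), (10) and (6),

$$\|y_h\|^2+\tfrac12D(y_h,u_h)\le(f,y_h)+\tfrac18,\qquad\|Y\|^2=(f,Y)+\tfrac18 .$$

Subtracting gives $\|e\|^2+\frac12D(y_h,u_h)\le(f-2Y,e)$. Hence $\mathcal H\le4\|e\|_{L^q(\Omega)}$.

Let $\tau=2k/(2kq+1)$ and $w=\kappa N^{-q\tau}$. Then $(1+wN)^{2k}\lesssim N^\tau$, and (16) becomes

$$1\lesssim\kappa^{-1/q}N^\tau\|e\|_{L^q(\Omega)}+\big(N^\tau\|e\|_{L^q(\Omega)}+\kappa^2\big)^{1/2}.$$

Fixing $\kappa$ small proves the claim. □

For comparison, a bisection mesh of size $N^{-1}$ along the layers has $O(N)$ elements, by Lemma 5.2 below. On it, $Y$ can be approximated in $L^q$ with error $O(N^{-1/q})$. Since $\tau<1/q$, no sequence of bisection meshes lets the upwind solution reach this rate.

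## 5. Meshes that attain the bounds

**Theorem 5.1.** *There are $C,\Lambda_0,N_0$ such that the following holds for $N\ge N_0$, with meshes independent of $\epsilon>0$ and $\gamma\ge0$.*

*(a) Some $\mathcal T\in\mathbb B$ with at most $N$ elements satisfies $J^*_{\mathcal T}-J^*_\epsilon\le CN^{-\rho}$ whenever $\nu\le N^{-1-\rho}$.*

*(b) Some $\Lambda_0$-centred $\mathcal T\in\mathbb B$ with at most $N$ elements satisfies $J^*_{\mathcal T}-J^*_\epsilon\le CN^{-\sigma}$ whenever $\nu\le N^{-1-\sigma}$.*

Together with Theorem 4.1, this proves (3). It also shows that $\sigma$ is the exact exponent for $\Lambda$-centred meshes when $\Lambda\ge\Lambda_0$.

### 5.1. Two auxiliary results

On $\mathbb B$, longest edge bisection coincides with newest vertex bisection. We use the following property from [14,15]. If $K$ is bisected and conformity is restored by the minimal further refinement, then every new element $K'$ satisfies

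$$h_{K'}\gtrsim h_K,\qquad\operatorname{dist}(K',K)\lesssim h_{K'}. \tag{21}$$

The next lemma is a standard consequence.

**Lemma 5.2.** *Let $g:\overline\Omega\to(0,1]$ have Lipschitz constant at most $2$. There is $\mathcal T\in\mathbb B$ with $h_K\asymp g$ on every element $K$. In particular, $\#\mathcal T\lesssim\int_\Omega g^{-2}$.*

**Proof.** While some $K$ has $h_K>\min_Kg$, bisect it and restore conformity. By (21), on every element $K'$ created in this step we have

$$g\le\min_Kg+2\big(h_K+\operatorname{dist}(K',K)+h_{K'}\big)\lesssim h_{K'} .$$

Since $\min g>0$, the process terminates. At termination, $h_K\le g$ on every $K$. □

We next compare $y_h$ with a transport solution whose layers have been widened. Let $0<w\le1/16$. Let $\Phi:\mathbb R\to[0,1]$ be Lipschitz, with $\Phi=0$ on $(-\infty,-1]$ and $\Phi=1$ on $[1,\infty)$. Put

$$\varphi(s)=\Phi\Big(\frac sw\Big)-\Phi\Big(\frac{s-1/4}w\Big),\qquad\mu_K=\min_{\deg P\le k}\ \max_K|\varphi(s)-P(s)| .$$

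Then $0\le\varphi\le1$, and $\varphi=\chi$ wherever $d\ge w$.

**Lemma 5.3.** *Let $\mathcal T\in\mathbb T$ have at most $N$ elements, with $h_K\lesssim w$ whenever $d_K\le w$. Let $u_h$ be the edgewise mean of $Y|_\Gamma$. Then $u_h$ is admissible, vanishes off the left side, and*

$$\mathcal H\lesssim w+\sum_Kh_K\mu_K^2+\nu N .$$

**Proof.** The first two claims follow from the values of $Y|_\Gamma$. The function $Y_\varphi=(1-t)\varphi$ is Lipschitz and vanishes on $\Gamma^+$. It satisfies

$$\|Y-Y_\varphi\|^2+\|f-LY_\varphi\|^2+\|u_h-Y_\varphi\|_\Gamma^2\lesssim w. \tag{22}$$

Let $\tilde y$ be the $L^2$-projection of $Y_\varphi$ onto $V_h$, and let $\eta=Y_\varphi-\tilde y$. The projection is stable in $L^\infty(K)$, so $|\tilde y|\lesssim1$.

If $d_K>w$, then $Y_\varphi$ is affine on $K$ and $\eta=0$ there. Otherwise, freezing the factor $1-t$ shows that $\|\eta\|_{L^\infty(K)}\lesssim\mu_K+h_K$. Therefore

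$$\|\eta\|^2+\sum_K\|\eta\|_{\partial K}^2\lesssim\sum_Kh_K\mu_K^2+w^2. \tag{23}$$

Let $\xi=y_h-\tilde y$. From (9), (10) and the identity $B(Y_\varphi,Y_\varphi|_\Gamma;\xi)=(LY_\varphi,\xi)$, we get

$$|(\xi,0)|_a^2+\|\xi\|^2+\tfrac12D(\xi,0)=(f-LY_\varphi,\xi)+B(\eta,Y_\varphi|_\Gamma-u_h;\xi)-a(\tilde y,u_h;\xi,0).$$

Use the second expression in (8), in which $(\eta,\partial_t\xi)_K=0$. By (11), we have $|(\tilde y,u_h)|_a^2\lesssim\nu N$. The Cauchy–Schwarz inequality, (22) and (23) then give

$$|(\xi,0)|_a^2+\|\xi\|^2+D(\xi,0)\lesssim w+\sum_Kh_K\mu_K^2+\nu N .$$

By (22) and (23), the same bound holds for $\|\tilde y-Y\|^2+D(\tilde y,u_h)$. The triangle inequality finishes the proof. □

### 5.2. Proof of Theorem 5.1

(a) Take $k+1$ equidistant knots from $-1$ to $1$. Let $\Phi$ be the primitive of the B-spline of degree $k-1$ on these knots, normalized to have integral one. Then $\Phi\in W^{k,\infty}(\mathbb R)$ is piecewise polynomial of degree $k$. For $k=1$ it is a linear ramp.

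Let $\Xi$ be the union of the $2k+2$ streamlines through the knots of $\varphi$. For small $h$, put $w=h^\rho$ and apply Lemma 5.2 with

$$g(x)=\min\{1,\ h+\operatorname{dist}(x,\Xi)\}.$$

The resulting mesh has $O(h^{-1})$ elements, and $h_K\lesssim w$ when $d_K\le w$.

We have $\mu_K=0$ unless $K$ meets $\Xi$. If it does, then $h_K\asymp h$ and $\mu_K\lesssim(h/w)^k$. Hence

$$\sum_Kh_K\mu_K^2\lesssim(h/w)^{2k}=w .$$

Choose $h=C_1/N$, with $C_1$ so large that $\#\mathcal T\le N$. For $N\ge N_0$ we have $w\le1/16$ and $\epsilon\le1/256$. Lemma 5.3 and (14) give the claim.

(b) Let $\Phi$ be smooth. For small $w$, put $h=w^{(2k+2)/(2k+1)}$ and apply Lemma 5.2 with

$$g(x)=\min\{1,\ h+(d(x)-w)_+\}.$$

Since $h_K$ is comparable to a nondecreasing function of $d_K$, the mesh is $\Lambda_0$-centred for a fixed $\Lambda_0$. It has $O(w/h^2)=O(w^{-1/\sigma})$ elements.

We have $\mu_K=0$ if $d_K>w$. Otherwise $h_K\asymp h$ and $\mu_K\lesssim(h/w)^{k+1}$. Hence

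$$\sum_Kh_K\mu_K^2\lesssim\frac w{h^2}\,h\,\Big(\frac hw\Big)^{2k+2}=\Big(\frac hw\Big)^{2k+1}=w .$$

Choose $w=C_2N^{-\sigma}$, with $C_2$ so large that $\#\mathcal T\le N$, and conclude as in (a). □

## 6. Conclusions

For the data (4), and for diffusion and penalty coefficients in the stated range, we have determined the smallest objective error that bisection can achieve with the LDG method. Its order is $N^{-2k/(2k+1)}$. The limitation comes from the dissipation of the upwind flux, so a better estimator or marking rule cannot remove it.

Refinement centred on the layers is strictly suboptimal. The optimal meshes constructed here let the discrete layer approximate a spline profile and concentrate their elements at the knots of that spline.

Transversality cannot be dropped. If both layers consist of mesh edges, then $Y\in V_h$ and the error vanishes for $\epsilon=\gamma=0$. We have not determined the best error when $N$ is large enough to resolve the diffusive layers. It also remains open whether a computable indicator can generate the optimal meshes, and whether the exponents in Corollary 4.4 are sharp.
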